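# Normalized online learning by Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the streaming regret bound of Ross, Mineiro and Langford for normalized online learning, with the same algorithm and constants. One use of Cauchy–Schwarz in the plane removes the gradients from the problem, and what remains is a one-line inequality about a parabola. A second parabola improves the dependence on the ratio of feature scales from quadratic to linear, which is the correct order for this algorithm.

## 1 Introduction

A learner that estimates the scale of its features as they arrive must pay for its early underestimates. The main theorem of Ross et al. [2013], their theorem 2, bounds this payment for a projected adaptive gradient update. If the largest magnitude of feature $i$ is $\Delta_i$ times its first non-zero magnitude, then

$$R_T\le C\sum_{i=1}^d\frac{\sqrt{\sum_{t=1}^T g_{ti}^2}}{\max_{t\le T}|x_{ti}|}\cdot\frac{1+6\Delta_i+\Delta_i^2}{2\sqrt2}.$$

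Here $x_t$ are the inputs, $g_t$ the gradients, and $C$ the size of the comparison class. The bound does not depend on the units of any feature.

Our proof rests on one observation. In each coordinate, the accumulated gradient $G_t=(g_1^2+\dots+g_t^2)^{1/2}$ is the length of the plane vector $(G_{t-1},g_t)$. Hence for any real $\phi$ and $v$,

$$G_{t-1}\phi+g_tv\le G_t\sqrt{\phi^2+v^2}.\tag{1}$$

The conditioner and the desired bound are both proportional to $G_t$. After (1), every term of an inductive step therefore carries the factor $G_t$, and the gradients play no further part.

### 1.1 Analyses of Adaptive Conditioners

Ross et al. model their analysis on that of adaptive gradient descent [McMahan and Streeter, 2010, Duchi et al., 2011], which builds on Zinkevich [2003]. Their 2014 posting omits the appendix, so we compare with the most economical form of this argument known to us. For conditioners $A_t$, with $A_0=0$, it has three stages.

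1. Show that projection does not increase the distance to the comparator $w^*$, expand the squared distance, and sum by parts to get
$$2R_T\le\sum_t(w_t-w^*)^\top(A_t-A_{t-1})(w_t-w^*)+\sum_tg_t^\top A_t^{-1}g_t.$$
2. Bound the first sum using the diameter of the domain.
3. Bound the second sum using a separate lemma, $\sum_tg_t^2/G_t\le2G_T$ [Auer et al., 2002, lemma 3.5].

Streeter and McMahan [2010] obtain the constant for $\Delta_i=1$ in this way, and the same two sums appear in recent analyses [Ou and Wang, 2026, appendix E.3].

Other scale invariant algorithms reduce or remove the dependence on $\Delta_i$ for Lipschitz losses [Orabona et al., 2015, Kotłowski, 2017, Kempka et al., 2019]. Those results concern different updates and do not imply the bound above.

Proving regret bounds with a potential is standard [Bansal and Gupta, 2019], and Foster et al. [2018] study potentials that take the accumulated squared gradient as an argument. Our first potential is also implicit in stages 2 and 3. The contribution here is its verification through (1), which we have not seen used for this purpose.

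### 1.2 Contributions

We prove the bound above in full as theorem 1. The usual argument is already fairly short, and ours removes its decomposition altogether. Neither sum is formed, so there is no summation by parts and no lemma on $\sum_t g_t^2/G_t$. The conditioner is never inverted, and the projection enters only through its first-order optimality condition. The complete proof is in appendices A.1 and A.2 and uses no cited result.

We then show that the same method gives a stronger bound. Theorem 2 replaces $1+6\Delta_i+\Delta_i^2$ by a quantity that is never larger and is at most $9\Delta_i$. To our knowledge this is new. A two-round example shows that linear growth is necessary.

## 2 Notation

We use $i$ for a feature and $t,j$ for rounds. For $0\le t\le T$ let

$$s_{ti}=\max_{j\le t}|x_{ji}|,\qquad G_{ti}=\sqrt{\sum_{j\le t}g_{ji}^2},$$

with $s_{0i}=G_{0i}=0$. Features that are zero in every round affect nothing and are discarded. We write $f_i$ for the first non-zero magnitude of feature $i$, so that $\Delta_i=s_{Ti}/f_i$. When a single feature is under discussion we drop its index.

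## 3 The algorithm

Fix $C,\eta>0$. The feasible set and the diagonal conditioner at round $t$ are

$$\mathcal W_t=\Big\{w:\sum_is_{ti}|w_i|\le C\Big\},\qquad A_{t,ii}=\frac{s_{ti}G_{ti}}{C\eta}.$$

These are the choices of Ross et al. for $p=\infty$ and $q=1$, where their scaling matrix is $S^{(t)}_{ii}=s_{ti}^{-2}$.

---

**Algorithm 1** Projected normalized update $(C,\eta)$

1. Start from $w_1=0$.
2. For $t=1,\dots,T$:

   (a) Receive $x_t$ and predict $w_t^\top x_t$.

   (b) Receive $y_t$ and compute the gradient $g_t$.

   (c) Keeping the weights of features with $s_{ti}=0$ at zero, choose
   $$w_{t+1}\in\arg\min_{w\in\mathcal W_t}\ g_t^\top w+\tfrac12(w-w_t)^\top A_t(w-w_t).$$

---

Completing the square shows that step 2(c) is their update, namely the projection of $w_t-A_t^{-1}g_t$ onto $\mathcal W_t$ in the metric $A_t$. If $A_{t,ii}=0$ then $g_{ti}=0$, and the quotient is read as zero. Unseen features occur in neither the objective nor the constraint, and $\mathcal W_t$ is compact in the other coordinates, so a minimizer exists. Ties may be broken arbitrarily.

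## 4 The Adversarial Setting

The examples $(x_t,y_t)$ are arbitrary. The loss $\ell(\hat y,y)$ is convex in $\hat y$, and $g_t=\ell'_tx_t$ for any subderivative $\ell'_t$ at $\hat y=w_t^\top x_t$. We assume no bound on the inputs or the derivatives.

### 4.1 Competing against the Empirical Ball

Following section 4.1 of Ross et al., we compete against the ball determined by the observed scales:

$$R_T=\sum_{t=1}^T\ell(w_t^\top x_t,y_t)-\min_{w\in\mathcal W_T}\sum_{t=1}^T\ell(w^\top x_t,y_t).$$

Let $w^*$ attain the minimum. The sets $\mathcal W_t$ shrink, so $w^*$ lies in all of them.

That section also describes the comparators as the predictors whose outputs are bounded by $C$. This must be read as a bound over the whole box $\prod_i[-s_{Ti},s_{Ti}]$, which gives exactly $\mathcal W_T$. Section 6 shows that a bound on the observed inputs alone would not suffice.

## 5 Analysis

We first reduce the regret to a condition on the path of the weights, and then meet that condition in two ways. The proofs are collected in the appendix.

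Define the radius $r_{ti}=C/\max(s_{ti},f_i)$. Then $\Delta_i=r_{0i}/r_{Ti}$, and

$$r_{0i}\ge\dots\ge r_{Ti}>0,\qquad|w_{t+1,i}|\le r_{ti},\qquad|w_i^*|\le r_{Ti},\qquad A_{t,ii}=\frac{G_{ti}}{\eta r_{ti}}.\tag{2}$$

These relations also hold before feature $i$ appears, when its weight and $G_{ti}$ are zero. Write

$$z_t=w_{t+1}-w^*,\qquad v_t=w_t-w_{t+1}$$

for the error after round $t$ and the step taken in it, so that $z_{t-1}=z_t+v_t$.

**Lemma 1.** *Suppose the numbers $\phi_{ti}\ge0$ satisfy, for every $i$ and $1\le t\le T$,*

$$\sqrt{\phi_{t-1,i}^2+v_{ti}^2}\le\phi_{ti}-\frac{z_{ti}v_{ti}}{\eta r_{ti}}.\tag{3}$$

*Then $R_T\le\sum_iG_{Ti}\phi_{Ti}$.*

Condition (3) concerns one coordinate at a time and mentions neither losses nor gradients.

### 5.1 Streaming Case

To guess a solution of (3), hold the radius $r$ fixed, regard $\phi$ as a function of $z$, and take a small step. The first-order terms ask for a parabola with slope $-z/(\eta r)$. The second-order terms ask for its height to be at least $\eta r$. Since $|z_t|\le r_0+r_T$, this suggests

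$$\phi_t=\eta r_0+\frac{(r_0+r_T)^2-z_t^2}{2\eta r_t}.\tag{4}$$

This choice satisfies (3) for steps of every size, and its peak height at time $T$ is exactly the coefficient we want.

**Theorem 1** (Ross et al. [2013], theorem 2). *Algorithm 1 with $\eta=\sqrt2$ satisfies*

$$R_T\le C\sum_{i=1}^d\frac{G_{Ti}}{s_{Ti}}\cdot\frac{1+6\Delta_i+\Delta_i^2}{2\sqrt2}.$$

### 5.2 Transductive Case

Beyond (2), the proof asks only that the feasible sets be convex and contain $w^*$. Suppose a positive diagonal scaling $S$ is known in advance. For any $q\in[1,\infty]$, use $\{w:\|S^{-1/2}w\|_q\le C\}$ as both feasible set and comparison class, with $A_{t,ii}=G_{ti}/(C\eta\sqrt{S_{ii}})$. Then (2) holds with the constant radius $r_{ti}=C\sqrt{S_{ii}}$. For $\eta=\sqrt2$ the same proof gives

$$R_T\le2\sqrt2\,C\sum_i\sqrt{S_{ii}}\,G_{Ti},$$

which is theorem 1 of Ross et al.

### 5.3 Linear Dependence on the Scale Ratio

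The parabola (4) allows the error to stay as large as $r_0+r_T$ after the radius has shrunk, although the projection prevents this. It is enough to raise the peak in proportion to the loss of radius:

$$\phi_t=\eta r_0+\frac1{2\eta}\left(\frac{(r_0+r_T)^2}{r_0}+4(r_0-r_t)-\frac{z_t^2}{r_t}\right).\tag{5}$$

**Theorem 2.** *Algorithm 1 with $\eta=\sqrt2$ satisfies*

$$R_T\le C\sum_{i=1}^d\frac{G_{Ti}}{s_{Ti}}\cdot\frac{8\Delta_i+(\Delta_i-1)^2/\Delta_i}{2\sqrt2}.$$

Since $1+6\Delta+\Delta^2=8\Delta+(\Delta-1)^2$, the new factor is strictly smaller whenever $\Delta_i>1$. At $\Delta_i=100$ the numerator falls from 10601 to about 898.

## 6 Examples

Two small examples, both with $\eta=\sqrt2$, show how far these statements can be pushed.

The first shows that linear growth in $\Delta$ is necessary for algorithm 1. Take $d=1$ and $\ell(\hat y,y)=y\hat y$, with the examples $(1,-1)$ and $(\Delta,1)$ for some $\Delta\ge1$. The first update proposes $\sqrt2\,C$ and is projected to $w_2=C$. The learner loses $C\Delta$ and the zero predictor loses nothing. Since $G_2/s_2=\sqrt{1+\Delta^2}/\Delta\le\sqrt2$,

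$$R_2\ge C\Delta\ge C\,\frac{G_2}{s_2}\cdot\frac{\Delta}{\sqrt2}.$$

For every $\Delta$, the factor in theorem 2 is therefore at most $9/2$ times the best possible one.

The second shows that the comparison class cannot be enlarged to $\{w:|w^\top x_t|\le C\text{ for all }t\}$. Take $\ell(\hat y,y)=-\hat y$ and draw each $x_t$ independently and uniformly from the two standard basis vectors of $\mathbb R^2$. The vector $(C,C)$ lies in the enlarged class and has loss $-C$ in every round. The learner always has $|w_{t1}|+|w_{t2}|\le C$, so its expected loss per round is at least $-C/2$. Its expected regret against $(C,C)$ is at least $CT/2$, while the right side of theorem 1 is at most $4C\sqrt T$.

## 7 Summary

We proved the streaming bound for normalized online learning from the optimality condition of the update, Cauchy–Schwarz in the plane, and one inequality about a parabola. The same proof covers the transductive bound. Lowering the parabola gave a bound linear in the scale ratio, and an example showed that this order is exact.

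## References

P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64, 2002.

N. Bansal and A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 15, 2019.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018. arXiv:1803.07617.

M. Kempka, W. Kotłowski, and M. K. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. *ICML*, 2019. arXiv:1902.07528.

W. Kotłowski. Scale-invariant unconstrained online learning. *ALT*, 2017. arXiv:1708.07042.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010. arXiv:1002.4908.

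F. Orabona, K. Crammer, and N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. *Machine Learning*, 99, 2015. arXiv:1304.2994.

W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

S. Ross, P. Mineiro, and J. Langford. Normalized online learning. *UAI*, 2013. arXiv:1408.2065; see also arXiv:1305.6646.

M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Appendix

### A.1 Proof of Lemma 1

At its minimizer $w_{t+1}$, the objective in step 2(c) has gradient $g_t-A_tv_t$. Its derivative towards the feasible point $w^*$ is non-negative, so $g_t^\top z_t\le v_t^\top A_tz_t$. By convexity of the loss, the regret in round $t$ is at most

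$$g_t^\top(w_t-w^*)=g_t^\top(v_t+z_t)\le\sum_i\left(g_{ti}v_{ti}+G_{ti}\frac{z_{ti}v_{ti}}{\eta r_{ti}}\right).$$

In each coordinate, Cauchy–Schwarz (1) and the hypothesis (3) give

$$G_{t-1}\phi_{t-1}+g_tv_t\le G_t\sqrt{\phi_{t-1}^2+v_t^2}\le G_t\phi_t-G_t\frac{z_tv_t}{\eta r_t}.$$

The regret in round $t$ is thus at most the increase in $\sum_iG_{ti}\phi_{ti}$, and this quantity starts at zero. ∎

### A.2 Proof of Theorem 1

Fix a coordinate, put $D=r_0+r_T$, and take $\phi_t$ from (4). By (2) we have $z_t^2\le D^2$ for all $t$, so every $\phi_t$ is at least $\eta r_0$. Using $\phi_{t-1}\ge\eta r_t$, $r_{t-1}\ge r_t$ and $z_{t-1}=z_t+v_t$,

$$\sqrt{\phi_{t-1}^2+v_t^2}\ \le\ \phi_{t-1}+\frac{v_t^2}{2\phi_{t-1}}\ \le\ \eta r_0+\frac{D^2-z_{t-1}^2+v_t^2}{2\eta r_t}\ =\ \phi_t-\frac{z_tv_t}{\eta r_t}.$$

So lemma 1 applies. With $\eta=\sqrt2$, $r_0=\Delta r_T$ and $r_T=C/s_T$,

$$\phi_T\le\eta r_0+\frac{D^2}{2\eta r_T}=\frac C{s_T}\cdot\frac{1+6\Delta+\Delta^2}{2\sqrt2}.\qquad∎$$

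### A.3 Proof of Theorem 2

Fix a coordinate and take $\phi_t$ from (5). We have $|z_t|\le r_t+r_T$, and $(r+r_T)^2/r$ is non-decreasing for $r\ge r_T$. Hence every $\phi_t$ is at least $\eta r_0$, and

$$\sqrt{\phi_{t-1}^2+v_t^2}\le\phi_{t-1}+\frac{v_t^2}{2\eta r_{t-1}}.$$

Let $h=z_{t-1}^2-v_t^2=z_t^2+2z_tv_t$. Substituting (5) gives

$$\begin{aligned}
2\eta\left(\phi_t-\frac{z_tv_t}{\eta r_t}-\phi_{t-1}-\frac{v_t^2}{2\eta r_{t-1}}\right)
&=4(r_{t-1}-r_t)-\frac h{r_t}+\frac h{r_{t-1}}\\
&=\left(\frac1{r_t}-\frac1{r_{t-1}}\right)(4r_{t-1}r_t-h).
\end{aligned}$$

Condition (3) therefore follows if $h\le4r_{t-1}r_t$.

With $w^*$ and $w_{t+1}$ held fixed, $h=(w_t-w^*)^2-(w_t-w_{t+1})^2$ is affine in $w_t$. Its maximum over $|w_t|\le r_{t-1}$ is thus attained at $w_t=\pm r_{t-1}$. At either endpoint, $|w^*|,|w_{t+1}|\le r_t\le r_{t-1}$ gives

$$h\le(r_{t-1}+r_t)^2-(r_{t-1}-r_t)^2=4r_{t-1}r_t.$$

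So lemma 1 applies. With $\eta=\sqrt2$,

$$\phi_T\le\frac{r_T}{2\sqrt2}\left(4\Delta+\frac{(\Delta+1)^2}{\Delta}+4(\Delta-1)\right)=\frac C{s_T}\cdot\frac{8\Delta+(\Delta-1)^2/\Delta}{2\sqrt2}.\qquad∎$$
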